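# A SHARP THRESHOLD FOR GLOBAL CONVERGENCE OF SOFTMAX EXTRAGRADIENT IN BILINEAR ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extragradient self-play on softmax logits is known to converge globally in two classes of skew-symmetric games: those with an interior equilibrium and those with flat dominance. Both guarantees concern a continuous-time model. We give a ***necessary and sufficient condition*** that holds for almost every game, both for that model and for the discrete algorithm with a small constant step size. Every trajectory converges if and only if the equilibrium is pure or ***leaves at most two actions unused***. Otherwise some trajectories cycle forever, with exploitability bounded away from zero. For example, rock–paper–scissors with two added dominated actions is always solved, whereas a third causes cycling from an open set of initializations. We also prove that under flat dominance the policy always converges, which makes the known vertex-selection theorem unconditional.

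## 1 INTRODUCTION

**Bilinear Games in Logit Space.** Optimistic methods on the simplex converge in the last iterate in zero-sum games with a unique equilibrium, whatever its support (Daskalakis & Panageas, 2019; Wei et al., 2021). These results do not cover Euclidean updates of softmax logits, for which the objective is no longer convex–concave.

Anonymous (2026) studied such updates through the high-resolution flow (Lu, 2022) of extragradient under symmetric self-play. They proved global convergence when an interior equilibrium exists, and convergence to the Nash set under *flat dominance*. Almost every game has a unique equilibrium, and for such games these conditions cover only the two extremes of a fully mixed and a pure equilibrium. For the supports in between, their rates assume convergence. They also left the discrete algorithm open.

**Research Question and Results.** This paper addresses the following question.

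> *In which games does softmax extragradient self-play converge from every initialization?*

**Global Convergence (Section 3).** Suppose the equilibrium is unique, uses $s$ actions, and leaves $l$ unused. If $s=1$ or $l\le2$, every trajectory converges (**Theorem 3.1**), at rate $\Theta(1/t)$ when $l\ge1$ (**Proposition 3.2**). Almost every other game has a trajectory that cycles forever (**Theorem 3.3**). These statements hold for both the flow and the discrete algorithm. For the flow with $s\ge3$ and $l\ge4$, failure occurs in every such game and on a set of initializations of positive measure (**Theorem 3.4**). We deduce the exact probability of global convergence in a random game (**Corollary 3.6**).

**Implicit Bias (Section 4).** Under flat dominance, Anonymous (2026) showed that the flow selects a pure equilibrium almost everywhere, provided that the policy converges. They verified this proviso in two special cases. We prove it in general (**Theorem 4.1**).

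**Notation.** We write $\Delta_K$ for the simplex, $e_i$ for its vertices, $\|\cdot\|$ for the $\ell_1$ norm, and $|A|$ for the entrywise absolute value of $A$. Positive constants $c,C$ may change between lines, and $x\asymp y$ means $cy\le x\le Cy$.

## 2 PROBLEM SETUP

**Symmetric Games.** Let $A\ne0$ be a skew-symmetric $K\times K$ loss matrix, and put $M:=\max_{i,j}|A_{ij}|$. A policy $q\in\Delta_K$ is a symmetric Nash equilibrium (SNE) if $Aq\ge0$. The exploitability $\mathrm{Expl}(p):=-\min_k(Ap)_k$ is nonnegative and vanishes exactly at the SNEs.

Let $\mathcal I$ be the union of the supports of all SNEs. The actions in $\mathcal L:=[K]\setminus\mathcal I$ are ***unused***. Put $s:=|\mathcal I|$ and $l:=|\mathcal L|$. We use three standard facts (Goldman & Tucker, 1956; Brandl, 2017; see also Anonymous, 2026, Appendix K).

- Some SNE $q$ has $\operatorname{supp}q=\mathcal I$ and $\operatorname{supp}Aq=\mathcal L$.
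- If the SNE is unique, then $\ker A_{\mathcal I,\mathcal I}=\mathbb Rq_{\mathcal I}$, and so $s$ is odd.
- The SNE is unique for Lebesgue-almost every $A$.

Fix such a $q$, and set $\delta:=Aq$ and $\xi:=\min_k(q_k+\delta_k/M)\in(0,1]$. The game has ***flat dominance*** if $l\ge1$, $A_{\mathcal I,\mathcal I}=0$, and $A_{\mathcal L,\mathcal I}>0$ entrywise. Every policy supported on $\mathcal I$ is then an SNE.

**Softmax Self-Play Extragradient.** Let $p=\mathrm{softmax}(\theta)$ and $g(\theta):=p\odot Ap$. We study the flow of Anonymous (2026) and the extragradient iteration (Korpelevich, 1977) that it models:

$$\dot\theta=-g(\theta)+\tfrac\gamma2\,\mathrm Dg(\theta)\,g(\theta),\qquad 0<\gamma<2/M,\tag{Flow}$$

$$\bar\theta^n=\theta^n-\gamma g(\theta^n),\quad \theta^{n+1}=\theta^n-\gamma g(\bar\theta^n),\qquad 0<\gamma\le c_0\sqrt\xi/M.\tag{EG}$$

Here $c_0$ is a small absolute constant. These step-size conditions are in force throughout, and they do not depend on the initialization. For (EG) we set $\theta(n\gamma):=\theta^n$ and interpolate each $e^{-\theta_k}$ linearly. **Each statement applies to both dynamics unless it names one.**

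## 3 GLOBAL CONVERGENCE BEHAVIOR

### 3.1 Three Sufficient Conditions

**Theorem 3.1 (Global Convergence).** *Suppose that one of the following holds:*

1. *an interior SNE exists;*
2. *the game has flat dominance, as it does when the SNE is unique and pure;*
3. *the SNE is unique and $l\le2$.*

*Then, from every initialization, $p(t)$ converges to an SNE.*

For (Flow), case 1 is due to Anonymous (2026, Theorem 3.1). In case 2, their Theorem 3.2 gives convergence to the Nash set, for $\gamma<2/(3M)$.

*Proof Sketch.* Consider case 3 in the variables $u=e^{-\theta}$. In a suitable clock $r$, each unused coordinate of $u$ grows linearly. The product of all coordinates is conserved, so $\Pi:=\prod_{i\in\mathcal I}u_i\asymp r^{-l}$. Unless the policy is near $q$, it must move a fixed distance in each bounded window of clock time. Such a movement lowers $(q^\top u)^{s/2}$ by at least $c\sqrt\Pi$. For $l\le2$ these losses are not summable, so the movement cannot continue. Appendix C gives the details for cases 1 and 3, and Appendix E treats case 2. □

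Uniqueness cannot be dropped from case 3, since the nonconvergent example of Anonymous (2026, Appendix J) has $l=2$ and a segment of equilibria.

**Proposition 3.2 (Rate).** *Suppose that the SNE is unique, $l\ge1$, and $p(t)\to q$. Then*

$$\|p(t)-q\|=\Theta(1/t),\qquad \mathrm{Expl}(p(t))=\Theta(1/t),\qquad t\,p_j(t)\to\frac{s}{K\delta_j}\quad(j\in\mathcal L).$$

For (Flow), the last limit is Corollary 3.4 of Anonymous (2026). The proof is in Appendix C.3.

### 3.2 Nonconvergence with Three Unused Actions

**Theorem 3.3 (Three Unused Actions ⇒ Cycling).** *For Lebesgue-almost every game with $s\ge3$ and $l\ge3$, and every admissible $\gamma$, some trajectory accumulates at each vertex $e_i$, $i\in\mathcal I$, and satisfies*

$$\liminf_{t\to\infty}\mathrm{Expl}(p(t))>0.\tag{1}$$

*If $s=3$ and $l\ge3$, this holds in every game with a unique SNE, for a nonempty open set of initializations.*

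*Proof Sketch.* When $\Pi$ is small, $u_{\mathcal I}$ nearly follows a piecewise linear best-response flow. An extremal ordering of $\mathcal I$ gives a periodic orbit of that flow. The error in the $n$-th turn is $O(n^{-l/2})$, which is summable for $l\ge3$. A fixed-point argument then gives a trajectory that stays near the orbit (Appendices D.1–D.3). □

**Theorem 3.4 (Failure on a Set of Positive Measure).** *Consider (Flow) in any game with a unique SNE, $s\ge3$, and $l\ge4$. There are cubes $\mathcal K_\epsilon\subset\mathbb R^K$ of side $\log2$ such that, as $\epsilon\to0$, (1) holds for all but a fraction $O(\epsilon^{1/3}\log^s(1/\epsilon))$ of the initializations in $\mathcal K_\epsilon$.*

*Proof Sketch.* The flow preserves an explicit measure, up to an error that is small unless three actions have substantial probability at once. This bounds the average total decrease of $q^\top u$ (Appendix D.4). □

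### 3.3 The Threshold

Theorems 3.1 and 3.3 together give the main result.

**Corollary 3.5 (Sharp Threshold).** *For Lebesgue-almost every skew-symmetric $A$ and every admissible $\gamma$, the following are equivalent:*

- *every trajectory converges to the SNE;*
- *every trajectory has $\liminf_t\mathrm{Expl}(p(t))=0$;*
- *the SNE is pure or leaves at most two actions unused.*

**Corollary 3.6 (Random Games).** *Let $K\ge4$, and let the entries of $A$ above the diagonal be i.i.d. with an even density. The probability that every trajectory converges to the SNE is*

$$\frac{2K}{2^{K-1}}\quad(K\text{ even}),\qquad \frac{1+K+\binom K2}{2^{K-1}}\quad(K\text{ odd}).$$

*Proof.* Each odd subset of $[K]$ is the equilibrium support with probability $2^{1-K}$ (Brandl, 2017, Theorem 1). Count those of size $1$ or at least $K-2$. □

## 4 IMPLICIT BIAS UNDER FLAT DOMINANCE

**Theorem 4.1 (Unconditional Vertex Selection).** *Assume flat dominance and $\gamma<2/(3M)$. For Lebesgue-almost every $\theta(0)$, the policy of (Flow) converges to a vertex $e_i$ with $i\in\mathcal I$.*

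*Proof.* Every policy converges by Theorem 3.1. Under these hypotheses, Anonymous (2026, Theorem 4.2) states that the initializations whose policy converges to any other point form a null set. □

The conclusion was previously known for $s=l=2$ and for $A_{\mathcal L,\mathcal I}$ of rank one (Anonymous, 2026, Theorems 4.3 and 4.4).

## 5 A TOY EXAMPLE

Add $l$ strictly dominated actions to rock–paper–scissors:

$$A=\begin{pmatrix}A_{\rm RPS}&-2\cdot\mathbf 1_{3\times l}\\2\cdot\mathbf 1_{l\times3}&0\end{pmatrix},\qquad A_{\rm RPS}=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$

The unique SNE is uniform on the first three actions. For $l\le2$, every trajectory converges to it. For $l\ge3$, Appendix D shows that $e^{-\theta(0)}=(\epsilon,\frac16,\frac16,\Lambda,\dots,\Lambda)$ leads to permanent cycling when $\Lambda$ is large and $\epsilon$ is then taken small.

The dominated actions vanish in both cases. They affect the outcome because the sum of the logits is conserved. What their logits lose is gained by the leading action, and this pushes the policy toward the boundary.

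## 6 CONCLUSION

In almost every symmetric zero-sum game, global convergence of softmax extragradient is decided by the numbers of used and unused actions. Three questions remain open here. First, for $s\ge5$ we obtain failure on a set of positive measure only for (Flow) with $l\ge4$. Second, the step size for (EG) depends on the game through $\xi$, and we do not know whether this is necessary. Third, games with several equilibria, which form a null set, are not fully classified.

## A DETAILED COMPARISON WITH PRIOR WORK

**Softmax Extragradient.** From Anonymous (2026) we take the inverse weights $e^{-\theta}$, the potential $q^\top e^{-\theta}$, logit conservation, and the intrinsic clock with its divergence proof. The rescaled time in Appendix E is a variant of their boundary time.

**Dissipation and Cycling.** Lazarsfeld et al. (2026) show that optimistic multiplicative weights dissipates energy in proportion to a payoff variance, which is small near the boundary. The same variance appears below as $G$. In their setting weak dissipation delays convergence, whereas here it can prevent it. Nguyen et al. (2026) add a dominated action to rock–paper–scissors to obtain nonconvergence of a regret-matching method. There the added action only moves the starting point.

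**Proof Tools.** Ostrovski & van Strien (2010) study best-response dynamics as piecewise linear Hamiltonian flows. The extremal ordering in Lemma D.1 is the one in Haim-Kislev's (2019) formula for the symplectic capacity of a polytope; Leipold & Vallentin (2024) treat the case of simplices. Appendix D.3 uses the Lyapunov–Perron method. Appendix E uses the computation behind Fisher's fundamental theorem (see Hofbauer & Sigmund, 1998) and the uniqueness of matrix scaling (Sinkhorn, 1964).

## B KEY TECHNICAL LEMMAS

Write

$$u_k:=e^{-\theta_k},\quad Z:=\sum_ke^{\theta_k},\quad a:=Ap,\quad G:=\sum_kp_ka_k^2,\quad\rho:=\sum_{j\in\mathcal L}p_j,$$

$$\Phi:=q^\top u,\qquad\Pi:=\prod_{i\in\mathcal I}u_i,\qquad Q:=\prod_{k}u_k(0).$$

Thus $p_k=1/(Zu_k)$, $\|g\|_\infty\le\sqrt G\le M$, and $u_i\le C\Phi$ for $i\in\mathcal I$. Constants in this appendix depend only on $(A,q,\gamma)$. The first lemma lets us treat the two dynamics together.

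**Lemma B.1 (Common Form).** *Outside a discrete set of times, $\dot u=\nu\,(A\tilde p-d)$, where $\nu>0$, $\tilde p\in\Delta_K$, and the following hold for a constant $\kappa<1$:*

*(a) $\nu\asymp1/Z$, $\ \tilde p_k\asymp p_k$, and $\|\tilde p-p\|+|\nu Z-1|\le C\sqrt G$;*

*(b) $\|d\|\le CG$ and $|d_k|\le\kappa\,(|A|\tilde p)_k$;*

*(c) $\dot\Phi\le-c\,\nu\,(\rho+G)$;*

*(d) $Q\le\prod_ku_k\le Qe^{C\sqrt G}$.*

*Proof for (Flow).* Differentiating $g$ gives

$$(\mathrm Dg\,g)_k=-2(p^\top g)g_k+W_k,\qquad W_k:=p_k\big[p_ka_k^2+(A(p\odot g))_k\big].\tag{2}$$

With $N:=1+\frac\gamma2p^\top g$, the stated form therefore holds for

$$\nu=\frac NZ,\qquad\tilde p_k=\frac{p_k}{N}\Big(1+\gamma p^\top g-\frac\gamma2g_k\Big),\qquad d_k=\frac{\gamma p_ka_k^2}{2N}.$$

Since $|g_k|\le Mp_k(1-p_k)\le M/4$, we have $|N-1|<1/4$ and $|N\tilde p_k/p_k-1|\le3\gamma M/8<3/4$. This gives (a) and $\|d\|\le CG$. Moreover,

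$$0\le d_k\le\frac{\gamma M}{8N}(|A|p)_k\le\frac{\gamma M}{8-3\gamma M}(|A|\tilde p)_k,$$

which completes (b) because $\gamma M<2$.

Part (c) follows from $\dot\Phi=-\nu(\tilde p^\top\delta+q^\top d)$ and $\sum_{j\in\mathcal L}p_ja_j^2\le M^2\rho$. Finally, $\mathbf 1^\top g\equiv0$ implies $\mathbf 1^\top\dot\theta=0$, which gives (d).

*Proof for (EG).* In this part, displayed constants are absolute. Unmarked quantities are evaluated at $\theta^n$, and barred ones at $\bar\theta^n$. If $\|\theta'-\theta^n\|_\infty\le2\gamma\sqrt G$, then

$$|p_k'/p_k-1|\le C\gamma\sqrt G,\qquad\|a'-a\|_\infty\le C\gamma M\sqrt G,\qquad|g_k'-g_k|\le C\gamma Mp_k\sqrt G.\tag{3}$$

For small $c_0$, the triangle inequality in $L^2(p)$ then gives $G/2\le G'\le2G$. These estimates apply to $\bar\theta^n$, so $\|\bar g\|_\infty\le2\sqrt G$. Hence they also apply to every interpolated point of the step. It thus suffices to prove the bounds with $p,Z,G,\rho$ evaluated at $\theta^n$.

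Let $\psi(x):=e^x-1-x$. We have $u_k^{n+1}=\bar u_ke^{\gamma(\bar g_k-g_k)}$ and $u_k^n=\bar u_ke^{-\gamma g_k}$. Subtracting gives the stated form with

$$\nu=1/\bar Z,\qquad\tilde p=\bar p,\qquad d_k=\frac{\psi(-\gamma g_k)-\psi(\gamma(\bar g_k-g_k))}{\gamma\bar p_k}.$$

Part (a) follows from $\|\bar\theta^n-\theta(t)\|_\infty\le3\gamma\sqrt G$. Since $\psi(x)\asymp x^2$ on $[-1,1]$, (3) yields

$$c\gamma p_ka_k^2-C\gamma^3M^2p_kG\le d_k\le C\gamma p_ka_k^2.$$

Also $|d_k|\le C\gamma(g_k^2+\bar g_k^2)/\bar p_k\le C\gamma M(|A|\bar p)_k$. These bounds prove (b).

Next, $\gamma\sum_{j\in\mathcal L}p_ja_j^2\le M\rho/2$, so

$$\bar p^\top\delta+q^\top d\ge c\xi\,(M\rho/2+\gamma G)-C\gamma^3M^2G.$$

The last term is absorbed when $\gamma^2M^2\le c_0^2\xi$, which proves (c).

Finally, $\prod_ku_k^n=Q$ for all $n$. Between iterates, concavity of the logarithm gives the lower bound in (d), and $\|\theta(t)-\theta^n\|_\infty\le2\gamma\sqrt G$ gives the upper bound. □

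Define the clock $r(t):=\int_0^t\nu$, so that $du/dr=A\tilde p-d$. We write $u(r)$, $p(r)$, and so on for values at clock time $r$.

**Lemma B.2 (Clock and Averaging).** *The clock diverges, and $\int_r^\infty(\rho+G)\,dr\le C\Phi(r)$. If the SNE is unique, then for $r\le r'$,*

$$\Big\|\int_r^{r'}(\tilde p-q)\,dr\Big\|\le C\Phi(r),\qquad\|u(r)-u(0)-r\delta\|\le C\Phi(0).\tag{4}$$

*Proof.* If the clock were bounded, $u$ would be bounded above, and hence bounded away from zero by Lemma B.1(d). Then $\nu$ would be bounded below, a contradiction. The integral bound follows from Lemma B.1(c).

Let $X:=\int_r^{r'}(\tilde p-q)\,dr$. The integral bound gives $\|X_{\mathcal L}\|+\int_r^{r'}\|d\|\,dr\le C\Phi(r)$. Since $\delta_{\mathcal I}=0$ and $\|u_{\mathcal I}\|\le C\Phi(r)$ after time $r$, integrating the equation for $u_{\mathcal I}$ gives $\|A_{\mathcal I,\mathcal I}X_{\mathcal I}\|\le C\Phi(r)$. Also $\mathbf 1^\top X=0$.

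By uniqueness, the linear map $X\mapsto(X_{\mathcal L},A_{\mathcal I,\mathcal I}X_{\mathcal I},\mathbf 1^\top X)$ is injective. Hence $\|X\|\le C\Phi(r)$. Integrating the full equation for $u$ gives the second bound. □

The clock is strictly increasing in $t$ and continuous in $(t,\theta(0))$. Hence $u(r)$ is continuous in $(r,\theta(0))$.

The next lemma shows that the policy cannot move without dissipation, even along a continuum of zeros of $G$.

**Lemma B.3 (Cost of Movement).** *For every $\zeta>0$ there is $c_\zeta>0$ such that, on every trajectory and for all $t_0<t_1$,*

$$\|p(t_1)-p(t_0)\|\ge\zeta\quad\Longrightarrow\quad\int_{t_0}^{t_1}G\,dt\ge c_\zeta.$$

*Proof.* Otherwise there are arcs of trajectories with diameter at least $\zeta$ and $\int G\,dt\to0$. Along a subsequence, their images converge in the Hausdorff metric to a compact set $\mathcal C\subseteq\Delta_K$.

Choose $x\in\mathcal C$ maximizing the number of nonzero entries of $(x,Ax)$. Put $J:=\operatorname{supp}x$ and $J':=\operatorname{supp}Ax$. Take a closed ball $\mathcal B$ about $x$, of radius less than $\zeta/2$, on which $p_i$ for $i\in J$ and $|(Ap)_k|$ for $k\in J'$ are bounded away from zero. Then $\sum_{k\in J'}p_k\le C_{\mathcal B}G$ on $\mathcal B$.

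The arcs approach $x$ and are not contained in $\mathcal B$. Along a further subsequence, they therefore contain subarcs in $\mathcal B$ whose endpoints tend to $x$ and to a point $y\in\mathcal C\cap\partial\mathcal B$. By maximality, $\operatorname{supp}y=J$ and $\operatorname{supp}Ay=J'$.

For $v\in\{x,y\}$ we have $v^\top u\ge1/Z$. On the subarcs, Lemma B.1 gives

$$\Big|\frac d{dt}\log v^\top u\Big|\le\nu Z\,\big|\tilde p^\top Av+v^\top d\big|\le C'_{\mathcal B}\,G.$$

So the ratio $x^\top u/y^\top u=(\sum_Jx_i/p_i)/(\sum_Jy_i/p_i)$ has the same limit at both endpoints. That is,

$$\Big(\sum_{i\in J}\frac{x_i}{y_i}\Big)\Big(\sum_{i\in J}\frac{y_i}{x_i}\Big)=|J|^2.$$

Equality in Cauchy–Schwarz forces $x=y$, which contradicts $y\in\partial\mathcal B$. □

## C PROOFS FOR SECTION 3.1

Constants in this appendix may depend on the initialization.

### C.1 Proof of Theorem 3.1, Case 1

Here $q>0$, so $u$ is bounded above by Lemma B.1(c) and away from zero by Lemma B.1(d). Thus $\nu\ge c$ and $\int_0^\infty G\,dt<\infty$. By Lemma B.3, $p(t)$ is Cauchy. Its limit is interior and has $G=0$, so it satisfies $Ap=0$. □

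### C.2 Proof of Theorem 3.1, Case 3

By (4), $u_j\sim\delta_jr$ for $j\in\mathcal L$. Since $u_{\mathcal I}$ is bounded, $\rho\to0$. This settles the case $s=1$, so assume $s\ge3$. Define

$$H:=\frac{\Phi^s}{\Pi}=\Big(\sum_{i\in\mathcal I}\frac{q_i}{p_i}\Big)^s\prod_{i\in\mathcal I}p_i,\qquad Y(r):=\Big(Q^{-1}\Phi(r)^s\prod_{j\in\mathcal L}(\delta_jr)\Big)^{1/2}.$$

The AM–GM inequality gives $H\ge Y_*^2:=s^s\prod_{\mathcal I}q_i$, with equality at $p=q$. If $H\to Y_*^2$, its equality case shows that $q_iu_i/\Phi\to1/s$ for $i\in\mathcal I$, and hence $p\to q$. By Lemma B.1(d),

$$(1-o(1))\,H\le Y^2\le(1+o(1))\,He^{C\sqrt G}.\tag{5}$$

It therefore suffices to prove $\limsup Y\le Y_*$. Fix $\eta>0$.

**Step 1: Dissipation in one window.** We claim that there are $T,c>0$ such that, for all large $r$,

$$Y(r)\ge Y_*+\eta\quad\Longrightarrow\quad\Phi(r+T)^{s/2}\le\Phi(r)^{s/2}-c\,r^{-l/2}.\tag{6}$$

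By (5) and the continuity of $H$ and $G$ at $q$, the premise implies $\|p(r)-q\|\ge2\zeta$ for some $\zeta\in(0,1]$ independent of $r$. By Lemmas B.1(a) and B.2 and Cauchy–Schwarz, the average of $p$ over $[r,r+T]$ is within $C/T+C/\sqrt T$ of $q$. Choose $T$ so that this is at most $\zeta$. The path of $p$ over the window then has diameter at least $\zeta$.

This path has a subarc of diameter at least $\zeta/4$ that stays at distance at least $\zeta/4$ from every vertex. Indeed, either the whole path qualifies, or it crosses a shell $\{\zeta/4\le\|p-e_k\|\le\zeta/2\}$.

On this subarc the two largest probabilities are at least $\zeta/(8K)$. For large $r$, both belong to actions in $\mathcal I$. Their inverse weights are at most $C/Z$, so $\Pi\le CZ^{-2}\Phi^{s-2}$. Lemma B.1(c) now gives

$$\frac d{dt}\Phi^{s/2}\le-c\,\Phi^{s/2-1}\frac GZ\le-c\sqrt\Pi\,G\le-c\,r^{-l/2}G.$$

Integrate over the subarc and apply Lemma B.3. Since $\Phi$ is nonincreasing on the rest of the window, (6) follows.

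**Step 2: Entry and trapping.** Consider the times $r=nT$. Since $l\le2$, the series $\sum_n(nT)^{-l/2}$ diverges. As $\Phi>0$, (6) forces $Y(nT)<Y_*+\eta$ infinitely often.

For $0\le\sigma\le T$ we always have $Y(r+\sigma)\le(1+T/r)^{l/2}Y(r)$. Under the premise of (6), we also have $Y(r+T)\le(1+T/r)^{l/2}(Y(r)-c)$. So for large $r$, the bound $Y(r)\le Y_*+2\eta$ implies $Y(r+T)\le Y_*+2\eta$.

It follows that $\limsup Y\le Y_*+2\eta$. Since $\eta$ was arbitrary, the proof is complete. □

### C.3 Proof of Proposition 3.2

We have $u_i\sim1/(Zq_i)$ on $\mathcal I$, $u_j\sim\delta_jr$ on $\mathcal L$, and $\prod_ku_k\to Q$. Hence $Z\sim cr^{l/s}$. Since $dt/dr=1/\nu\sim Z$, integration gives $t\sim(s/K)\,rZ$. Therefore $p_j=1/(Zu_j)\sim s/(K\delta_jt)$.

Both lower bounds follow, because $\|p-q\|\ge\rho$ and $\mathrm{Expl}(p)\ge-q^\top Ap=p^\top\delta$. Since $\mathrm{Expl}(p)\le M\|p-q\|$, it remains to prove $\|p-q\|=O(1/t)$ for $s\ge3$.

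The centered logits on $\mathcal I$ follow the same dynamics for the subgame $A_{\mathcal I,\mathcal I}$, up to an additive error $O(\rho)=O(1/t)$. The matrix

$$\Gamma:=\operatorname{diag}(q_{\mathcal I})\,A_{\mathcal I,\mathcal I}\operatorname{diag}(q_{\mathcal I})\tag{7}$$

is skew-symmetric with kernel $\mathbb R\mathbf 1$. Its eigenvalues on $\mathbf 1^\perp$ have the form $\pm\mathrm i\sigma$ with $0<\sigma\le M$.

At the equilibrium of the subgame, (Flow) linearizes to $-\Gamma+\frac\gamma2\Gamma^2$, whose eigenvalues have real part $-\gamma\sigma^2/2$. The map (EG) linearizes to $I-\gamma\Gamma+\gamma^2\Gamma^2$, whose eigenvalues have squared modulus $1-\gamma^2\sigma^2+\gamma^4\sigma^4<1$. Both matrices are normal.

The Euclidean error $x$ of the centered logits tends to zero. It therefore eventually satisfies $\dot x\le-cx+C/t$, or $x_{n+1}\le(1-c)x_n+C/n$. In both cases $x=O(1/t)$. □

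## D PROOFS FOR SECTION 3.2

Assume that the SNE is unique and $s\ge3$, and label $\mathcal I=\{1,\dots,s\}$. Given $C_0$, let $\mathcal U$ be the set of initializations with $\Phi(0)\le C_0$ and $u_j(0)\in[\Lambda,2\Lambda]$ for $j\in\mathcal L$. Fix $\Lambda$ large in terms of $C_0$. By Lemma B.1 and (4), uniformly on $\mathcal U$,

$$u_i(r)\le C_1\ \ (i\in\mathcal I),\qquad C_1\le u_j(r)-\delta_jr\le C\ \ (j\in\mathcal L),\qquad\Pi(r)\asymp\Pi(0)(1+r)^{-l}.\tag{8}$$

All constants below are uniform on $\mathcal U$.

### D.1 A Periodic Orbit

In D.1–D.3, indices of actions in $\mathcal I$ are read modulo $s$. Given an ordering of $\mathcal I$, put $v^n:=A_{\mathcal I,\mathcal I}e_n$ and $b_n:=A_{n,n+1}$. Define

$$E_n:=\{y\in\mathbb R^s:y_n=y_{n+1}=0\},\qquad z_i^n:=\sum_{k=i+1}^nA_{ik}q_k\quad(n-s<i\le n).$$

Since $A_{\mathcal I,\mathcal I}q_{\mathcal I}=0$, we have $z^n\in E_n$ and $z^n=z^{n-1}+q_nv^n$. The points $z^n$ are the corners of the closed polygon traced by playing each action $n$ for clock time $q_n$.

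When all $b_n\ne0$, define $R_ny:=y+(y_{n+1}/b_n)\,v^n$. Then

$$R_nE_{n-1}\subseteq E_n,\qquad R_nv^n=0,\qquad R_nz^{n-1}=z^n.$$

The *return map* is $R:=R_s\cdots R_1|_{E_0}$.

**Lemma D.1 (A Good Ordering).** *For almost every game, and for every game with $s=3$, some ordering of $\mathcal I$ has the following properties:*

*(i) $z_i^n>0$ whenever $i\ne n,n+1$, and in particular all $b_n>0$;*

*(ii) $R$ has distinct complex eigenvalues.*

*Proof.* Let $\Gamma$ be as in (7), and choose an ordering that maximizes $\sum_{i<k}\Gamma_{ik}$. Moving the first action to just after the $n$-th changes this sum by $-2\sum_{k=2}^n\Gamma_{1k}$. For $n=s$ the change is zero, so every cyclic rotation of the ordering is also a maximizer. Applying the same moves to each rotation gives $z_i^n\ge0$ for all $i,n$. The inequalities in (i) are therefore strict provided that

$$\sum_{k\in J}\Gamma_{ik}\ne0\quad\text{for all }i\text{ and all }\emptyset\ne J\subsetneq\mathcal I\setminus\{i\}.\tag{9}$$

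If $s=3$, then $\Gamma_{12}=\Gamma_{23}=\Gamma_{31}\ne0$, so (9) holds. Moreover $E_0=\mathbb Rz^0$, and $R$ is the identity on this line.

Let $s\ge5$, and let $\mathcal X$ be the space of skew-symmetric $s\times s$ matrices with zero row sums. Each sum in (9) is a nonzero linear functional on $\mathcal X$. To see this, evaluate it on a directed triangle through $i$, an element of $J$, and an element outside $J\cup\{i\}$.

For any fixed ordering, conjugation by $\operatorname{diag}(q_{\mathcal I})$ turns $R$ into the return map built from $\Gamma$ in place of $A_{\mathcal I,\mathcal I}$. The discriminant of its characteristic polynomial is thus a rational function on $\mathcal X$.

This function is not identically zero. Take $\Gamma_{n,n+1}=-\Gamma_{n+1,n}=1$, with all other entries zero. Then $R_n$ moves the entry in position $n+1$ to the empty position $n-1$. Hence $R$ rotates the $s-2$ coordinates of $E_0$ by two places. Since $s-2$ is odd, its eigenvalues are the distinct $(s-2)$-th roots of unity.

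So outside a null subset of $\mathcal X$, both (9) and (ii) hold for every ordering. The smooth map $(q_{\mathcal I},\Gamma)\mapsto A_{\mathcal I,\mathcal I}$ acts between manifolds of equal dimension $(s-1)+\binom{s-1}2=\binom s2$, so it sends null sets to null sets. Fubini's theorem in the remaining entries of $A$, and a finite union over $\mathcal I$, finish the proof. □

### D.2 Passing One Corner

Fix such an ordering, and let $m^n:=(z^{n-1}+z^n)/2$. Only the $n$-th coordinate of $m^n$ vanishes. Choose $C_0>q_{\mathcal I}^\top m^1$. For an initialization in $\mathcal U$, put $\epsilon:=u_1(0)$ and $\epsilon_n:=\sqrt\epsilon\,n^{-l/2}$.

Let $P_n$ set the $n$-th coordinate to zero. Define sampling times and predicted corners by

$$r_1:=0,\qquad r_{n+1}:=r_n+\frac{u_{n+1}(r_n)}{b_n}+\frac{q_{n+1}}2,\qquad y^n:=R_nP_nu_{\mathcal I}(r_n)\in E_n.$$

These are defined for every initialization and depend on it continuously. Since $1+r_n\ge cn$, (8) gives $\Pi(r)\le C\epsilon_n^2$ for $r\ge r_n$.

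**Lemma D.2 (One Corner).** *There are $\eta,C,C_2>0$ such that the following holds for all small $\epsilon$ and all $n$. If $\|u_{\mathcal I}(r_n)-m^n\|\le\eta$, then $p_n+p_{n+1}\ge1-C\epsilon_n$ on $[r_n,r_{n+1}]$, and*

$$\|u_{\mathcal I}(r_{n+1})-m^{n+1}\|\le\|y^n-z^n\|+C\epsilon_n,\qquad\|y^{n+1}-R_{n+1}y^n\|\le C_2\epsilon_{n+1}.$$

*Proof.* Put $\sigma:=r-r_n$ and $\sigma_0:=u_{n+1}(r_n)/b_n$. Consider the broken line

$$\ell(\sigma):=u_{\mathcal I}(r_n)+\min(\sigma,\sigma_0)\,v^n+(\sigma-\sigma_0)_+\,v^{n+1},\qquad0\le\sigma\le r_{n+1}-r_n\le C.$$

If $u_{\mathcal I}(r_n)=m^n$, this line runs from $m^n$ through $z^n$ to $m^{n+1}$. So for small $\eta$, its coordinates other than $n$ and $n+1$ exceed $2h$, for a constant $h\in(0,C_1)$.

Work on the maximal initial subinterval of $[r_n,r_{n+1}]$ on which the corresponding coordinates of $u_{\mathcal I}$ are at least $h$. There $u_nu_{n+1}\le C\epsilon_n^2$, and so

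$$1/Z\le\min(u_n,u_{n+1})\le C\epsilon_n.\tag{10}$$

Every other action therefore has $p_k,\tilde p_k\le C\epsilon_n$, and $G\le C(p_np_{n+1}+\epsilon_n)$.

Let $D:=u_n-u_{n+1}$. By Lemma B.1(b),

$$\frac{dD}{dr}\ge(1-\kappa)\,b_n(\tilde p_n+\tilde p_{n+1})-C\epsilon_n\ge c.$$

Also $p_np_{n+1}\le u_nu_{n+1}/(u_n+u_{n+1})^2\le\min(1,C\epsilon_n^2/D^2)$. Changing variables to $D$ gives $\int G\,dr\le C\epsilon_n$, and hence $\int\|d\|\,dr\le C\epsilon_n$.

With $X:=\int_{r_n}^r\tilde p_{n+1}\,dr$, we obtain

$$u_{\mathcal I}(r)=u_{\mathcal I}(r_n)+(\sigma-X)\,v^n+Xv^{n+1}+O(\epsilon_n).$$

Since $u_{n+1}(r_n)\ge c$, (10) gives $u_n(r_n)=O(\epsilon_n)$. Thus

$$u_n=b_nX+O(\epsilon_n),\qquad u_{n+1}=b_n(X+\sigma_0-\sigma)+O(\epsilon_n).$$

By (10) again, $X=(\sigma-\sigma_0)_++O(\epsilon_n)$. In other words, $u_{\mathcal I}(r)=\ell(\sigma)+O(\epsilon_n)$. For small $\epsilon$ no other coordinate can then reach $h$, so the subinterval is all of $[r_n,r_{n+1}]$. At its end,

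$$u_{\mathcal I}(r_{n+1})=y^n+\tfrac12q_{n+1}v^{n+1}+O(\epsilon_n).$$

Subtracting $m^{n+1}=z^n+\frac12q_{n+1}v^{n+1}$ gives the first estimate. Applying $R_{n+1}P_{n+1}$ gives the second. □

### D.3 Proof of Theorem 3.3

Split $E_0$ into the real $R$-invariant subspaces $E^+$ and $E^-$ for the eigenvalues of modulus greater than one and at most one. Let $P^\pm$ be the associated projections. By Lemma D.1(ii), the negative powers of $R|_{E^+}$ and the positive powers of $R|_{E^-}$ are bounded.

For $x$ in a small closed ball about $0$ in $E^+$, initialize at

$$u_{\mathcal I}(0)=m^1+x+\epsilon e_1,\qquad u_j(0)=\Lambda\quad(j\in\mathcal L).$$

Put $y^0:=z^0+x$ and $f^n(x):=y^n-R_ny^{n-1}\in E_n$, so that $f^1=0$.

**Step 1: A truncated recursion.** Let $\hat f^n$ be the radial retraction of $f^n$ onto the ball of radius $C_2\epsilon_n$. Define $\hat y^0:=y^0$ and $\hat y^n:=R_n\hat y^{n-1}+\hat f^n$. Then $x^N:=\hat y^{sN}-z^0$ satisfies

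$$x^{N+1}=Rx^N+F^N(x),\qquad x^0=x,\qquad\|F^N(x)\|\le C\sqrt\epsilon\,(N+1)^{-l/2},$$

where each $F^N$ is continuous. Because $l\ge3$, these bounds are summable. Hence the map

$$x\mapsto-\sum_{N\ge0}R^{-N-1}P^+F^N(x)$$

is continuous and has values of norm $O(\sqrt\epsilon)$. For small $\epsilon$, Brouwer's theorem gives a fixed point; if $E^+=\{0\}$, take $x=0$. For this $x$,

$$x^N=\sum_{k<N}R^{N-k-1}P^-F^k-\sum_{k\ge N}R^{N-k-1}P^+F^k.$$

Consequently $\sup_n\|\hat y^n-z^n\|\le C\sqrt\epsilon$.

**Step 2: The truncation is inactive.** We show by induction that $y^n=\hat y^n$ and $\|u_{\mathcal I}(r_n)-m^n\|\le\eta$. For small $\epsilon$, both hold at $n=1$. If they hold at $n$, Lemma D.2 gives $f^{n+1}=\hat f^{n+1}$ and $\|u_{\mathcal I}(r_{n+1})-m^{n+1}\|\le C\sqrt\epsilon\le\eta$.

**Step 3: Limit points.** Lemma D.2 now applies for every $n$. So each limit point of $p$ has at most two nonzero entries and differs from $q$. Compactness gives (1).

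At time $r_n$, all coordinates of $u$ except the $n$-th are bounded away from zero, so $\|p(r_n)-e_n\|\to0$. For (EG) the same holds at the nearest iterates, because probabilities change by a bounded factor within a step.

If $s=3$, then $R$ is the identity and no fixed point is needed. Take any initialization in $\mathcal U$ with $u_{\mathcal I}(0)$ close to $m^1$, so that $\epsilon$ is small. Starting the recursion at $\hat y^1:=y^1$ gives

$$\sup_n\|\hat y^n-z^n\|\le C\big(\|u_{\mathcal I}(0)-m^1\|+\sqrt\epsilon\big).$$

Steps 2 and 3 then apply, and these initializations contain a nonempty open set. □

### D.4 Proof of Theorem 3.4

Take $C_0=2$. Let $\mathcal K_\epsilon\subset\mathcal U$ be the cube in logit space defined by

$$u_1\in[\epsilon,2\epsilon],\qquad u_i\in[1,2]\ \ (2\le i\le s),\qquad u_j\in[\Lambda,2\Lambda]\ \ (j\in\mathcal L).$$

The vector field $V$ of (Flow) is smooth and bounded, so it generates diffeomorphisms $\phi_t$ for all real $t$. Let $\Omega:=\bigcup_{t\ge0}\phi_t\mathcal K_\epsilon$, and put

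$$\mu:=\frac{Z^2}{1+\gamma p^\top g}\asymp Z^2,\qquad f:=Z^{-2}\,\Pi^{-2/3}.$$

**Step 1: An almost invariant density.** We claim that on $\Omega$,

$$\frac{|\operatorname{div}(\mu V)|}{\mu}+|\dot\Phi|\le Cf.\tag{11}$$

Let $w:=e^\theta$. By (2), $\mu V=-w\odot Aw+\frac\gamma2\mu W$. The first term has divergence $-w^\top Aw=0$. For the second, expand

$$W_k=\sum_{i,j}p_kp_ip_j\,A_{ki}\,(A_{kj}p_k+A_{ij}p_i).$$

The terms with $i=k$ vanish, and those with $j=i$ cancel those with $j=k$. Every remaining monomial contains three distinct probabilities. The gradients of $\log p_k$ and $\log\mu$ are bounded. Writing $w_{(1)}\ge w_{(2)}\ge\cdots$ for the ordered weights, we get

$$|\operatorname{div}(\mu V)|/\mu\le C\,w_{(2)}w_{(3)}/Z^2.$$

By (8), the $s$ largest weights are those in $\mathcal I$, and each is at least $1/C_1$. Since $|a_k|\le M(1-p_k)$, this gives $\rho+G\le Cw_{(2)}/Z$. Hence $|\dot\Phi|\le C(\rho+G)/Z\le Cw_{(2)}w_{(3)}/Z^2$ as well. Finally,

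$$w_{(2)}w_{(3)}\le\big(w_{(1)}w_{(2)}w_{(3)}\big)^{2/3}\le C\,\Pi^{-2/3},$$

which proves (11).

**Step 2: Integrating over $\Omega$.** Consider the points reached at clock times in $[n-1,n]$. By (8), they have $\Pi\asymp\epsilon n^{-l}$, and each $\theta_j$ with $j\in\mathcal L$ lies in an interval of length $C/n$. For $i\in\mathcal I$ we have $c\Pi\le u_i\le C_1$, so $\theta_i$ lies in an interval of length $C\log(n/\epsilon)$. Since $l>3$,

$$\int_\Omega f\mu\,d\theta\le C\sum_{n\ge1}(\epsilon n^{-l})^{-2/3}\,n^{-l}\log^s(n/\epsilon)\le C\epsilon^{-2/3}\log^s(1/\epsilon).\tag{12}$$

**Step 3: Few trajectories dissipate much.** Fix $\eta>0$. Let $T(\theta)\in(0,\infty]$ be the first time at which $\int_0^Tf(\phi_t\theta)\,dt=\eta$. For $\theta\in\mathcal K_\epsilon$ and $t<T(\theta)$, Liouville's formula and (11) give

$$\mu(\theta)\le C\,\mu(\phi_t\theta)\det\mathrm D\phi_t(\theta).$$

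By (8), any two visits of an orbit to $\mathcal K_\epsilon$ are at most $C$ apart in clock time. Since $dr/dt\asymp\epsilon$ on $\mathcal K_\epsilon$, each orbit spends physical time at most $C/\epsilon$ there. A change of variables and Tonelli's theorem now give

$$\eta\int_{\mathcal K_\epsilon\cap\{T<\infty\}}\mu\,d\theta\le\int_{\mathcal K_\epsilon}\int_0^{T(\theta)}f(\phi_t\theta)\,\mu(\theta)\,dt\,d\theta\le C\int_0^\infty\!\!\int_{\phi_t\mathcal K_\epsilon}f\mu\,d\theta\,dt\le\frac C\epsilon\int_\Omega f\mu\,d\theta.$$

On $\mathcal K_\epsilon$ we have $\mu\asymp\epsilon^{-2}$. By (12), the set $\{T<\infty\}$ occupies a fraction $O(\epsilon^{1/3}\log^s(1/\epsilon))$ of the cube.

Choose $\eta$ so small that, by (11), $T=\infty$ implies $\Phi(t)\ge(1-q_1)/2$ for all $t$. On these trajectories $H=\Phi^s/\Pi\to\infty$. As a function of $p$, $H$ is bounded near $q$. So $q$ is not a limit point, and (1) follows. □

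## E POLICY CONVERGENCE UNDER FLAT DOMINANCE

We prove case 2 of Theorem 3.1. Put $B:=A_{\mathcal L,\mathcal I}>0$, and let $i$ range over $\mathcal I$ and $j$ over $\mathcal L$. Constants may depend on the initialization.

**Step 1: Reduced dynamics.** We have $du_j/dr\ge c-C(\rho+G)$. By Lemma B.2, $u_j\to\infty$ while $u_{\mathcal I}$ stays bounded. Hence $\rho\to0$.

Each nonzero monomial of $g$ contains the probability of an unused action. So $g$ and $\mathrm Dg$ are both $O(\rho)$, and (Flow) satisfies

$$\dot\theta=-g(\theta)+O(\rho^2).\tag{13}$$

For (EG), the points $\theta^n$, $\bar\theta^n$, and $\theta(t)$ of one step differ by $O(\rho)$. Moreover,

$$\dot\theta_k=-\frac{u_k^n}{u_k}\cdot\frac{e^{\gamma\bar g_k}-1}{\gamma}=-\bar g_k+O(\rho^2).$$

Thus (13) holds for (EG) too.

Define a probability distribution on pairs of actions, with its marginals:

$$m:=\sum_{j,i}p_jB_{ji}p_i\asymp\rho,\qquad\pi_{ji}:=\frac{p_jB_{ji}p_i}{m},\qquad\alpha_i:=\sum_j\pi_{ji},\qquad\beta_j:=\sum_i\pi_{ji}.$$

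Let primes denote derivatives in $\tau:=\int m\,dt$. By (13),

$$\theta_i'=\alpha_i+o(1),\qquad\theta_j'=-\beta_j+o(1).$$

The clock $\tau$ diverges, since otherwise $\theta$ would converge, contradicting $\rho\to0$.

**Step 2: A Lyapunov function.** Let

$$E:=\sum_i\alpha_i^2-\sum_j\beta_j^2=\sum_{j,i}\pi_{ji}(\alpha_i-\beta_j),\qquad S:=\sum_{j,i}\pi_{ji}(\alpha_i-\beta_j-E)^2.$$

Since $\pi_{ji}\propto B_{ji}e^{\theta_i+\theta_j}$, we have $\pi_{ji}'=\pi_{ji}(\alpha_i-\beta_j-E)+o(1)$. Therefore

$$E'=2\sum_{j,i}\pi_{ji}'(\alpha_i-\beta_j)=2S+o(1).\tag{14}$$

**Step 3: $S$ has finitely many zeros.** The path $\pi$ lies in the compact set $\mathcal P$ of distributions proportional to $(\lambda_jB_{ji}x_i)_{j,i}$, where $x$ and $\lambda$ are probability vectors. Each element of $\mathcal P$ has a product support. If $S=0$, then $\alpha_i-\beta_j$ is constant on that support, so both marginals are uniform on their supports.

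Let $\pi$ and $\hat\pi$ be two zeros of $S$ with the same support. They have the same marginals, and $\log(\pi_{ji}/\hat\pi_{ji})$ is a function of $i$ plus a function of $j$. Summing over the support gives

$$\sum(\pi_{ji}-\hat\pi_{ji})\log(\pi_{ji}/\hat\pi_{ji})=0,$$

and so $\pi=\hat\pi$. Thus each support carries at most one zero.

**Step 4: Convergence.** Let $e$ be any number that is not a value of $E$ at a zero of $S$. Then $S$ is bounded away from zero near $\mathcal P\cap\{E=e\}$. By (14), $E$ eventually cannot cross the level $e$ downward. Only finitely many levels are exempt, so $E$ converges.

Now (14) gives $\int_\tau^{\tau+1}S\to0$. Since $S$ is Lipschitz in $\tau$, it follows that $S\to0$. The continuous path $\pi$ therefore approaches a finite set, and so it converges.

The vector $p_{\mathcal I}/(1-\rho)$ is the normalization of $\big(\sum_j\pi_{ji}/B_{ji}\big)_i$, so it converges too. Since $\rho\to0$, the policy converges to a point supported on $\mathcal I$, which is an SNE. □
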